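# Randomized Smoothing Cannot Be Derandomized Without Loss: An Oracle Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing replaces a 1-Lipschitz function on $\mathbb R^d$ by an $\epsilon$-close function with an $O(\sqrt d/\epsilon)$-Lipschitz gradient, but it supplies only noisy gradients. Kornowski and Shamir asked whether it can be derandomized. We prove that, in their oracle model, derandomization costs a polynomial factor in smoothness. Any deterministic method that returns accurate gradients from $T$ adaptive queries within distance $O(\epsilon)$ has smoothness constant $\Omega((d/\log(dT))^{3/4}/\epsilon)$. Matching what randomized smoothing achieves with one query therefore takes $\exp(\Omega(d^{1/3}))$ deterministic queries. For nonadaptive methods we prove the stronger bound $\Omega(d/(\epsilon\log(dT)))$ at any query radius, which is tight up to a logarithm for polynomial budgets. The main tool is an exponential-utility potential that separates queries that move with the input from queries that stay fixed.

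## 1. Introduction

Many objectives in machine learning are Lipschitz but neither smooth nor convex. A standard remedy is to run a smooth optimization method on a smooth approximation. The usual black-box construction is randomized smoothing (Duchi et al. 2012), which underlies guarantees in gradient-free optimization (Lin et al. 2022) and private optimization (Kornowski et al. 2024). Its smoothness constant is $O(\sqrt d/\epsilon)$, and this constant enters the resulting iteration bounds.

The gradient of the smoothed function is a high-dimensional integral, so it is estimated by sampling. Exact gradients would give access to the faster rates of deterministic smooth optimization. Kornowski and Shamir (2022) formalized black-box smoothing and left its derandomization open. Jordan et al. (2023) excluded dimension-free deterministic methods that preserve stationary points. Their result leaves the following question about uniform approximation: *Can a deterministic method with polynomially many queries be as smooth as randomized smoothing?*

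We show that it cannot. Table 1 compares the bounds.

| Reference | Type | Smoothness constant |
|---|---|---|
| Duchi et al. (2012) | R | $O(\sqrt d/\epsilon)$ |
| Kornowski and Shamir (2022) | R, translation invariant | $\Omega((d/\log d)^{1/2}/\epsilon)$ |
| Theorem 1 | D, adaptive | $\Omega((d/\log d)^{3/4}/\epsilon)$ |
| Theorem 2 | D, nonadaptive | $\Omega((d/\log d)/\epsilon)$ |
| Proposition 1 | D, nonadaptive | $O(d/\epsilon)$ |

**Table 1: Smoothness with polynomially many queries at distance $O(\epsilon)$.** R denotes randomized methods with polynomially bounded outputs. D denotes deterministic methods with accurate gradients.

Our contributions are as follows:

- We prove a polynomial separation between deterministic and randomized smoothing. It allows arbitrary adaptivity and any local oracle, and assumes neither translation invariance nor preservation of stationary points.
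- We determine the optimal smoothness of nonadaptive deterministic methods with polynomially many queries, up to a logarithmic factor.
- We construct a potential, based on exponential utility, that lets an adversary alter its answers without anticipating the algorithm's next queries.

## 2. Related Work

### 2.1 Black-Box Smoothing

Lasry and Lions (1986) constructed approximations with smoothness $O(1/\epsilon)$ through two nested optimization problems. Duchi et al. (2012) analyzed smoothing by convolution and showed that its factor $\sqrt d$ is sharp. Kornowski and Shamir (2022) extended this lower bound, up to logarithms, to efficient methods that satisfy a translation-invariance condition. Their proof hides a staircase along a random direction.

That argument applies to randomized methods as well, so it cannot give more than $\sqrt d$. We use a property specific to deterministic methods: a run certifies its output for every function consistent with the answers received.

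### 2.2 Deterministic Nonsmooth Optimization

Jordan et al. (2023) and Tian and So (2022) showed that deterministic algorithms cannot find Goldstein stationary points at a dimension-free rate. Kornowski (2026) recently showed that determinism carries an exponential cost in nonsmooth nonconvex optimization. Like the first two works, we use a resisting oracle (Nemirovski and Yudin 1983) that prescribes the function in tiny neighborhoods of the queries.

Hardness of optimization constrains smoothers that preserve stationary points. A uniform approximation need not preserve them, and deterministic uniform smoothers with polynomially many queries do exist (Section 4). We study how smooth their output can be.

## 3. Preliminaries

### 3.1 Oracle Model

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants. An oracle is *local* if its reply at $q$ is the same for any two functions that agree near $q$. Values, subdifferentials and derivatives of all orders are examples.

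**Definition 1.** A deterministic algorithm is an $(L,\epsilon,T,r,\eta)$-*smoother* if, for every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, there is a differentiable $F$ such that:

1. $\|F-f\|_\infty\le\epsilon$, and $\nabla F$ is $L$-Lipschitz.
2. On any input $x$, the algorithm makes at most $T$ queries to a local oracle for $f$, all within distance $r$ of $x$, and returns $g$ with $|g-\nabla F(x)|\le\eta$.

It is *nonadaptive* if its query points depend only on $x$.

This is the deterministic case of the definition of Kornowski and Shamir, who take $\eta=\epsilon$ and focus on $r=O(\epsilon)$. We assume $T\ge1$, and that queries and outputs depend measurably on the input and the answers.

Rescaling lengths by $\lambda$ changes $(L,\epsilon,r)$ to $(L/\lambda,\lambda\epsilon,\lambda r)$ and leaves $T,\eta$ unchanged. A second difference with spacing $4\epsilon$, applied to the approximation of $f(x)=|x_1|$, shows that every smoother has
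$$L\ge 1/(4\epsilon).\tag{1}$$

### 3.2 Simulated Runs

To *answer a query $q$ with the number $a$* means to return the oracle's reply at $q$ for the constant function $a$. A finite collection of pairs $(q,a)$ is *compatible* if $|a-a'|\le|q-q'|/2$ for any two of its pairs.

**Lemma 1.** For any compatible collection, some 1-Lipschitz function equals $a$ near $q$ for every pair $(q,a)$.

*Proof.* Put the value $a$ on a ball around $q$ whose radius is a quarter of the least distance between distinct points. This is 1-Lipschitz on the union of the balls. It extends to $\mathbb R^d$ with the same constant (McShane 1934). ∎

Thus simulated runs with compatible answers are real runs on one common function.

## 4. A Deterministic Smoothing Algorithm

As a baseline, we record that exact gradients are attainable with polynomially many queries. The construction combines a random covering of low multiplicity, as in Erdős and Rogers (1962), with a partition of unity, as used in Lipschitz extension (Lee and Naor 2005).

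**Proposition 1.** For every $\epsilon>0$ there is a nonadaptive $(Cd/\epsilon,\ \epsilon,\ Cd^2\log d,\ \epsilon,\ 0)$-smoother that queries only function values.

The proof is in Appendix C. This smoother loses a factor $\sqrt d$ against randomized smoothing.

## 5. Oracle Complexity Comparison

The baseline raises two questions. (1) **Necessity:** *must every deterministic method lose a polynomial factor?* (2) **Sharpness:** *when is the full factor $\sqrt d$ unavoidable?*

### 5.1 Adaptive Smoothers

**Theorem 1.** Every deterministic $(L,\epsilon,T,r,\eta)$-smoother with $\eta\le1/d$ satisfies
$$L\ \ge\ \frac{c}{\max\{r,\epsilon\}}\left(\frac{d}{\log(dT)}\right)^{3/4}.$$

Rearranging gives the following corollary.

**Corollary 1.** A deterministic smoother with $L=O(\sqrt d/\epsilon)$, $r=O(\epsilon)$ and $\eta\le1/d$ makes $\exp(\Omega(d^{1/3}))$ queries.

This answers Question (1). The proof is in Appendix A, and we outline it here.

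Suppose that runs at $x$ and at a random point $x+\zeta$ receive compatible answers. By smoothness, the function increments that they compute differ on average by at most about $L\,\mathbb E|\zeta|^2$. We connect the zero function to a function of constant slope by a chain of such comparisons with small total cost.

Two kinds of queries obstruct the chain. A query shared by both runs must keep its value, and only a long step removes such queries. A query that follows $x$ can change its value by about the step length. Since cost is quadratic in step length, such a query should be changed through many short steps. The adversary must tell the two kinds apart, although the algorithm can choose new queries whenever an answer changes.

We assign a cost to each way in which a point could be near a query that follows $x$. We then aggregate these costs through the certainty equivalent $-\beta^{-1}\log\mathbb E e^{-\beta\,\mathrm{cost}}$ of an exponential utility (Howard and Matheson 1972). The resulting potential changes little in a short step. Where it is small, two neighboring runs almost never share a query, however their queries are chosen.

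### 5.2 Nonadaptive Smoothers

**Theorem 2.** Every nonadaptive deterministic $(L,\epsilon,T,r,\eta)$-smoother with $\eta\le1/200$ satisfies, even when $r=\infty$,
$$L\ \ge\ \frac{c}{\epsilon}\cdot\frac{d}{\log(dT)}.$$

The proof is in Appendix B. Together with Proposition 1, this answers Question (2) for nonadaptive methods: their optimal smoothness with polynomially many queries is $\widetilde\Theta(d/\epsilon)$.

## 6. Conclusions

Randomized smoothing cannot be efficiently derandomized at the same smoothness and locality. With polynomially many queries, deterministic methods lose a factor $\widetilde\Omega(d^{1/4})$, and the best nonadaptive ones lose $\widetilde\Theta(\sqrt d)$.

**Limitations and Future Work.** We do not determine the optimal exponent for adaptive methods, which lies between $3/4$ and $1$. Theorem 1 requires gradient error at most $1/d$ and weakens when $r\gg\epsilon$. Proposition 1 bounds queries rather than running time. Our lower bounds do not cover randomized methods that return very accurate gradients with high probability.

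# Appendix

In both lower bounds, a random base point $x$ is uniform on a cube of side $B$. We write $o(1)$ for terms that vanish as $B\to\infty$ with everything else fixed. We use the following *shift property*. If $(\zeta,Z)$ is independent of $x$ and $\zeta$ lies in the span of the cube, then the laws of $(x+\zeta,\zeta,Z)$ and $(x,\zeta,Z)$ are within $o(1)$ in total variation.

## A. Proof of Theorem 1

### A.1 Parameters

Rescale so that $\max\{r,\epsilon\}=10^{-4}$. Let $X=\{x\in\mathbb R^d:x_d=0\}$ and $D=d-1$. All base points and steps lie in $X$. Set
$$k=20\log(3dT),\qquad \theta=\sqrt{k/D},\qquad m=\lfloor 1/(200\theta)\rfloor .$$
We must show $L\ge c\theta^{-3/2}$, so we may assume $L\le d$. By (1), we may also assume that $m$, and hence $d$, exceeds a large absolute constant. Put
$$s=\frac{8\theta}{\sqrt m},\qquad h=\frac{ms}{10},\qquad \beta=\frac ks,\qquad T_1=3d^2T .$$
Then $c\theta^{3/2}\le s\le C\theta^{3/2}$, $h\le1$, $ms^2\le1$, and
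$$\frac{m^2}{D}\le\frac1{40000\,k},\qquad 10\,T_1e^{-k/2}\le d^{-4}.\tag{2}$$
Let $\xi\sim\mathcal N(0,(s^2/D)I_X)$. Standard Gaussian and chi-square tail bounds give, for fixed $|u|\le1$,
$$\Pr\big(|\langle u,\xi\rangle|>\theta s\big)\le2e^{-k/2},\qquad \Pr\big(|\xi|^2\notin[\tfrac34s^2,4s^2]\big)\le e^{-k}.\tag{3}$$

### A.2 Comparing Views

A *view* is a measurable family $V=(V_x)_{x\in X}$ of $\frac12$-Lipschitz functions on $\mathbb R^d$. Let $J=d^2$. To *probe* $V$ at $x$, run the smoother at the inputs $x+\frac{i}{2J}e_d$ for $i=0,\dots,J$, answering each query $q$ with $V_x(q)$. By Lemma 1, every stage of these runs occurs for some 1-Lipschitz function, so they are well defined.

Let $g_0,\dots,g_J$ be the outputs. Let $Q(V,x)$ consist of all the queries together with $x$ and $x+e_d/2$. This set has at most $T_1$ points, all within distance $1$ of $x$. The *transcript* is the collection $\{(q,V_x(q)):q\in Q(V,x)\}$. Define
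$$\Phi(V,x)=\frac1{2J}\sum_{i<J}\langle g_i,e_d\rangle,\qquad \Gamma(V,x)=g_J-g_0,\qquad \bar\Phi(V)=\mathbb E_x\Phi(V,x).$$

Suppose that $f$ realizes the transcript as in Lemma 1. Let $F$ be its approximation and put $\Psi(x)=F(x+e_d/2)-F(x)$. Then $\nabla\Psi$ is $2L$-Lipschitz and has norm at most $L/2$. Moreover,
$$|\Phi(V,x)-\Psi(x)|\le\frac\eta2+\frac L{8J}\le\frac1d,\qquad |\Gamma(V,x)-\nabla\Psi(x)|\le\frac2d.\tag{4}$$
It follows that
$$\big|\Phi(V,x)-V_x(x+e_d/2)+V_x(x)\big|\le2\cdot10^{-4}+1/d,\tag{5}$$
and that $|\Phi|\le1$ and $|\Gamma|\le d$.

**Lemma 2.** Let $\zeta\in X$ be centered and independent of $x$, with $\mathbb E|\zeta|^2\le1$. Suppose that the transcripts of $V$ at $x$ and of $V'$ at $x+\zeta$ are jointly compatible, except with probability at most $d^{-4}+o(1)$. Then
$$|\bar\Phi(V')-\bar\Phi(V)|\le L\,\mathbb E|\zeta|^2+C/d+o(1).$$

*Proof.* Let $R=\Phi(V',x+\zeta)-\Phi(V,x)-\langle\Gamma(V,x),\zeta\rangle$. The last term has mean zero, so the shift property gives $\mathbb ER=\bar\Phi(V')-\bar\Phi(V)+o(1)$.

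If the transcripts are compatible, one function realizes both. Then (4) and Taylor's theorem give $|R|\le L|\zeta|^2+2(1+|\zeta|)/d$. Otherwise $|R|\le2+d|\zeta|$, and by Cauchy–Schwarz this event contributes at most $C/d+o(1)$. ∎

### A.3 The Exponential-Utility Potential

Fix a measurable assignment of sets $Y(z)\subset\mathbb R^d$ to points $z\in X$, each of size at most $T_1$. Define
$$P(t)=\min\Big\{\frac{ms}2,\ \Big(\frac{ms}2-\frac ts\Big)_+\Big\}.$$
This function is $(1/s)$-Lipschitz, and $P(\alpha t)\ge P(t)$ for all real $t$ and $\alpha\in[0,1]$. For integers $N\ge m$, define the cost
$$c_N(x,q;z,y)=|y-q|+(N-m)s+P(\langle y-q,\,z-x\rangle).$$
For a Borel set $A\subseteq\mathbb R^d$, let
$$W_A(x,q)=\sum_{N\ge m}\ \mathbb E_{z\sim\mathcal N(x,\,(Ns^2/D)I_X)}\sum_{y\in Y(z)\cap A}e^{-\beta c_N(x,q;z,y)} .$$
Write $W=W_{\mathbb R^d}$ and $\omega=e^{-km/8}$. The potential is
$$\psi(x,q)=-\frac1\beta\log\big(W(x,q)+\omega\big).$$

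Call a term *expensive* if its cost is at least $ms/4$. Since $T_1\le e^k$ and $m$ is large, the expensive terms contribute at most
$$T_1\sum_{N\ge m}e^{-k\max\{m/4,\,N-m\}}\le e^{-4k}\omega\tag{6}$$
to $W(x,q)$.

**Lemma 3.** For fixed $x$ and $A$, the function $q\mapsto\log(W_A(x,q)+\omega)$ is $2\beta$-Lipschitz. In particular, $\psi(x,\cdot)$ is 2-Lipschitz.

*Proof.* Move $q$ along a unit vector $v$, and put $\gamma=\langle v,z-x\rangle/s$. The cost changes at rate at most
$$1+|\gamma|\le2+e^{km(|\gamma|-1)}.$$
The variable $\gamma$ is centered Gaussian with variance at most $N/D$, so (2) gives $\mathbb Ee^{km|\gamma|}\le2e^{kN/4}$. Also $e^{-\beta c_N}\le e^{-k(N-m)}$. Hence $W_A$ is absolutely continuous along the line, and almost everywhere
$$|\partial_vW_A|\le2\beta W_A+2\beta T_1\sum_{N\ge m}e^{-3kN/4}\le2\beta(W_A+\omega).\qquad∎$$

Call a step $\xi$ *good for* $(x,q)$ if $|\xi|\le2s$ and the following hold:

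- **(G1)** $W(x+\xi,q)+\omega\le e^{3k}(W(x,q)+\omega)$.
- **(G2)** $W_A(x+\xi,q)\le e^{-k}W(x,q)+\omega$, where $A=\{y:\langle y-q,\xi\rangle\le s^2/10\}$.
- **(G3)** $W_{A'}(x,q)\le\frac12W(x,q)+\omega$, where $A'=\{y:\langle y-q,\xi\rangle<-s^2/20\}$.

**Lemma 4.** For every fixed $(x,q)$, the Gaussian step $\xi$ is good with probability at least $1-4e^{-k}$.

*Proof.* Terms with $|y-q|>ms$ are expensive. By (6), they contribute at most $e^{-4k}\omega$ to each sum. We now consider terms with $|y-q|\le ms$.

After averaging over $\xi$, the point $z$ in the $N$th summand of $W(x+\xi,q)$ has the law used in the $(N+1)$st summand of $W(x,q)$. Given $z$, the step $\xi$ is Gaussian with mean $(z-x)/(N+1)$ and covariance at most $(s^2/D)I_X$. For $y\in Y(z)$, put $S=\langle y-q,z-x\rangle$. Then
$$\langle y-q,\xi\rangle=\frac S{N+1}+s^2\gamma,\tag{7}$$
where, given $z$, $\gamma$ is centered Gaussian with variance at most $m^2/D\le1/(40000k)$.

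Thus $\langle y-q,z-x-\xi\rangle=\frac N{N+1}S-s^2\gamma$. The two properties of $P$ yield
$$e^{-\beta c_N(x+\xi,q;z,y)}\le e^{k+k|\gamma|}\,e^{-\beta c_{N+1}(x,q;z,y)}.\tag{8}$$
Conditionally on $z$, we also have
$$\mathbb Ee^{k+k|\gamma|}\le e^{2k},\qquad \mathbb E\big[e^{k+k|\gamma|};\,|\gamma|>\tfrac1{10}\big]\le e^{-3k}\,\mathbb Ee^{41k|\gamma|}\le e^{-2k}.\tag{9}$$

For (G1), inequalities (8) and (9) give
$$\mathbb E\,[W(x+\xi,q)+\omega]\le e^{2k}(W(x,q)+\omega).$$

For (G2), split the terms according to $c_{N+1}(x,q;z,y)$. Those for which it is at least $ms/4$ contribute at most $e^{2k}e^{-4k}\omega$ in expectation. For the others, $N+1<5m/4$ and $S>ms^2/4$, so $S/(N+1)>s^2/5$. By (7), $y\in A$ then forces $|\gamma|>1/10$. Therefore
$$\mathbb E\,W_A(x+\xi,q)\le e^{-2k}W(x,q)+(e^{-2k}+e^{-4k})\omega\le e^{-k}\big(e^{-k}W(x,q)+\omega\big).$$

For (G3), the weights do not depend on $\xi$. A fixed $y$ with $|y-q|\le ms$ lies in $A'$ with probability at most $e^{-D/(800m^2)}\le e^{-50k}$. Hence
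$$\mathbb E\,W_{A'}(x,q)\le e^{-50k}W(x,q)+e^{-4k}\omega.$$

By Markov's inequality, each of the three conditions fails with probability at most $e^{-k}$. The bound on $|\xi|$ follows from (3). ∎

**Lemma 5.** Let $x'=x+\xi$. Suppose that $\xi$ is good for $(x,q)$ and $-\xi$ is good for $(x',q')$. Then:

1. $|\psi(x,q)-\psi(x',q')|\le2|q-q'|+3s$.
2. If $|q-q'|\le s/40$, then $\psi(x,q)\ge h$ and $\psi(x',q')\ge h$.

*Proof.* By (G1) and Lemma 3,
$$\psi(x,q)\le\psi(x',q)+3s\le\psi(x',q')+2|q-q'|+3s.$$
The hypotheses are symmetric, so part 1 follows.

For part 2, let $H=\{y:\langle y-q',\xi\rangle\le s^2/20\}$. This is the complement of the set in (G3) for the pair $(x',q')$ and the step $-\xi$. Since $|q-q'||\xi|\le s^2/20$, it is contained in the set in (G2) for $(x,q)$ and $\xi$. Applying (G3), Lemma 3 and (G2) in turn gives
$$\begin{aligned}
W(x',q')&\le2\big(W_H(x',q')+\omega\big)\\
&\le2e^{k/20}\big(W_H(x',q)+\omega\big)\\
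&\le2e^{k/20}\big(e^{-k}W(x,q)+2\omega\big)\\
&\le\tfrac12W(x,q)+4e^{k/20}\omega .
\end{aligned}$$
The same inequality holds with the two pairs exchanged, so both values of $W$ are at most $8e^{k/20}\omega$. Hence $W+\omega\le e^k\omega$ at both pairs, and both potentials are at least $ms/8-s\ge h$. ∎

### A.4 The Chain of Views

For $b\in[0,1]$, let $\ell^b$ be the view $\ell^b_x(q)=bq_d/400$. Put $\Delta=1/\lceil1/h\rceil$. We claim that, for $0\le b\le1-\Delta$,
$$|\bar\Phi(\ell^{b+\Delta})-\bar\Phi(\ell^b)|\le2Lms^2+Cm/d+o(1).\tag{10}$$

Define $\psi$ using $Y(z)=Q(\ell^b,z)$. For $t\ge0$, let $\operatorname{clip}(u,t)=\max\{-t,\min\{u,t\}\}$, which is 1-Lipschitz in each argument. For $j=0,\dots,m$, set
$$V^j_x(q)=\frac1{400}\Big[bq_d+\operatorname{clip}\big(\Delta q_d,\ \psi(x,q)_++js\big)\Big].$$
These are views by Lemma 3. They depend only on the algorithm's behavior on $\ell^b$, so the definition is not circular. Every probed point has $|q_d|\le1$ and hence $|\Delta q_d|\le h$. In particular, $V^m$ and $\ell^{b+\Delta}$ have identical transcripts.

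**One long step, between $V^0$ and $\ell^b$.** Let $z=x+\sqrt m\,\xi$. Consider the event that $\frac34s^2\le|\xi|^2\le4s^2$ and that, for all $q\in Q(V^0,x)$ and $y\in Y(z)$,
$$|\langle q-x,\xi\rangle|\le\theta s,\qquad |\langle y-z,\xi\rangle|\le\theta s,\qquad e^{-\beta c_m(x,q;z,y)}\le e^kW(x,q).$$
For the first inequality, apply (3) given $x$. For the second, use the shift property and then (3) given $z$. For the third, apply Markov's inequality to the sum over $y\in Y(z)$, whose mean given $x$ is at most $W(x,q)$. By a union bound and (2), the event fails with probability at most $d^{-4}+o(1)$.

On this event,
$$\langle y-q,z-x\rangle\ge m|\xi|^2-2\sqrt m\,\theta s\ge\tfrac12ms^2 .$$
So the penalty $P$ vanishes and $c_m=|y-q|$. Cauchy–Schwarz also gives $|y-q|\ge\sqrt m\,s/4\ge s$. Consequently $\psi(x,q)\le|y-q|+s\le2|y-q|$, and
$$400\,|V^0_x(q)-\ell^b_z(y)|\le3|y-q|.$$
The transcripts are compatible, and Lemma 2 gives
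$$|\bar\Phi(V^0)-\bar\Phi(\ell^b)|\le Lms^2+C/d+o(1).$$

**Short steps, between $V^j$ and $V^{j+1}$.** Let $x'=x+\xi$. The set $Q(V^j,x)$ is a function of $x$, and $Q(V^{j+1},x')$ is a function of $x'$. Apply Lemma 4 at $x$ and, through the shift property, at $x'$. Except with probability $8T_1e^{-k}+o(1)\le d^{-4}+o(1)$, Lemma 5 then applies to every $q\in Q(V^j,x)$ and $q'\in Q(V^{j+1},x')$.

If $|q-q'|\le s/40$, both potentials are at least $h$. Neither value is clipped, so both agree with the linear function $(b+\Delta)q_d/400$. If $|q-q'|>s/40$, then
$$400\,|V^j_x(q)-V^{j+1}_{x'}(q')|\le3|q-q'|+4s\le163\,|q-q'|.$$
The transcripts are again compatible, so
$$|\bar\Phi(V^{j+1})-\bar\Phi(V^j)|\le Ls^2+C/d+o(1).$$
Adding the long step and the $m$ short steps proves (10).

**Conclusion.** Sum (10) over $b=0,\Delta,\dots,1-\Delta$. There are at most $2/h=20/(ms)$ terms. Using (5) at $b=0$ and $b=1$ and letting $B\to\infty$, we obtain
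$$\frac1{800}-4\cdot10^{-4}-\frac2d\ \le\ 40Ls+\frac C{ds}.$$
Since $s\ge cd^{-3/4}$ and $d$ is large, this gives $Ls\ge c$. Hence $L\ge c\theta^{-3/2}$, and undoing the rescaling proves the theorem. ∎

## B. Proof of Theorem 2

The proof uses the Gaussian projection estimate familiar from Johnson and Lindenstrauss (1984): a steep random linear function has a small Lipschitz constant on any fixed set of moderate size.

Rescale so that $\epsilon=1$. We may assume that $L\le d$ and, by (1), that $d$ is large. Taylor's theorem gives $t|\nabla F|\le t+2+Lt^2/2$ for all $t>0$. Taking $t=2/\sqrt L$ yields $|\nabla F|\le1+2\sqrt L$. By (1), every output on a 1-Lipschitz function therefore has norm at most $G=5\sqrt L$.

For $w\in\mathbb R^d$, let $a(w,x)$ be the output at $x$ when each query $q$ is answered with $\langle w,q\rangle/4$. Set $a(w,x)=0$ if this output is undefined or has norm greater than $G$.

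Independently draw $x$ from a cube in $\mathbb R^d$, $v\sim\mathcal N(0,I/d)$ and $\gamma\sim\mathcal N(0,I)$. Put $w=v+\tau\gamma$, where $\tau^{-2}=C\log(dT)$. Let $n=2\cdot256^2d$ and $x_i=x+256\,iv/n$ for $0\le i\le n$. Let $Q$ consist of $x_0$, $x_n$ and all queries made on the inputs $x_0,\dots,x_{n-1}$.

By nonadaptivity, $Q$ is independent of $\gamma$. Except with probability
$$2e^{-cd}+(nT+2)^2e^{-1/(32\tau^2)}\le d^{-3},$$
we have $\frac12\le|v|\le\frac32$ and $\tau|\langle\gamma,q-q'\rangle|\le|q-q'|/4$ for all $q,q'\in Q$.

On this event the values $\langle w,q\rangle/4$ are compatible on $Q$, so one 1-Lipschitz $f$ realizes all the runs. It satisfies
$$f(x_n)-f(x_0)\ge64\,|v|\big(|v|-\tfrac14\big)\ge8,$$
and so $F(x_n)-F(x_0)\ge6$. Replacing this increment by its left Riemann sum loses at most $2\cdot256^2L/n\le1$. Replacing the gradients by the outputs loses at most $384\eta\le2$. Therefore
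$$\frac1n\sum_{i<n}\langle a(w,x_i),v\rangle\ge\frac3{256}.$$

By Cauchy–Schwarz, the failure event contributes at most $Gd^{-3/2}\le5/d$ in absolute value to the expectation of the left side. The shift property now gives
$$\mathbb E\langle a(w,x),v\rangle\ge\tfrac1{100}-o(1).$$

On the other hand, $\mathbb E[v\mid w,x]=w/(1+\tau^2d)$ and $\mathbb E|w|^2=1+\tau^2d$. The same expectation is thus at most $G/\sqrt{1+\tau^2d}$. Letting $B\to\infty$ gives $25L=G^2\ge10^{-4}\tau^2d$, as required. ∎

## C. Proof of Proposition 1

Rescale so that $\epsilon=1$. Draw independent uniform points on the torus $(\mathbb R/4\mathbb Z)^d$ and extend them periodically to a set $\Lambda\subset\mathbb R^d$. Choose their number so that a unit ball contains $M$ points on average, where $M$ is a sufficiently large multiple of $d^2\log d$.

Take a $1/(2d)$-net of the torus and a $1/d$-net of the unit sphere. There are $e^{O(d\log d)}$ pairs $(x',v')$ of net points. For each pair:

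- The number of points of $\Lambda$ within distance $1-1/d$ of $x'$ has mean at least $M/4$.
- The sum of $1+d\langle q-x',v'\rangle^2$ over points $q\in\Lambda$ within distance $1+1/d$ of $x'$ has mean at most $9M$. It is a sum of independent terms in $[0,4d]$.

By Chernoff's inequality, these quantities are at least $M/8$ and at most $18M$, respectively, except with probability $2e^{-cM/d}$. By a union bound, we can fix $\Lambda$ for which both bounds hold at every pair. Passing to nearest net points gives, for all $x$ and all unit vectors $v$,
$$\#\Big\{q\in\Lambda:|q-x|\le1-\frac1{2d}\Big\}\ge\frac M8,\qquad \sum_{q\in\Lambda,\ |q-x|\le1}\big(1+d\langle q-x,v\rangle^2\big)\le CM.\tag{11}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Define
$$K(u)=\chi\big(d(1-|u|^2)\big),\qquad F(x)=\frac{\sum_{q\in\Lambda}K(x-q)f(q)}{\sum_{q\in\Lambda}K(x-q)} .$$
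By (11), the denominator is at least $M/8$. Both $F(x)$ and $\nabla F(x)$ are computed exactly from the at most $CM$ values of $f$ at points of $\Lambda$ within distance $1$ of $x$. Since $F(x)$ is a weighted average of these values, $|F(x)-f(x)|\le1$.

For $j=0,1,2$, the chain rule gives
$$|\partial_v^jK(u)|\le Cd^{j/2}\big(1+d\langle u,v\rangle^2\big).$$
To bound the Hessian at a point $x$, subtract the constant $f(x)$ from $f$. This leaves the Hessian unchanged and puts all relevant values in $[-1,1]$. By (11), the $j$th directional derivatives of the numerator and denominator are then at most $CMd^{j/2}$ in absolute value. The quotient rule gives $|\partial_v^2F(x)|\le Cd$ for every unit $v$, so $\nabla F$ is $Cd$-Lipschitz. ∎
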